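# Input-to-State Stability in Adaptive Voltage Control: A Short Proof Under a Corrected Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Net load in a distribution system can change before a voltage controller has settled. Cui, Xie, Low, Wierman and Zhang address this by feeding local predictions into an adaptive controller. Their main theorem deduces input-to-state stability from a bound on the eigenvalues of a time-varying transition matrix. That theorem is false as stated, so it cannot be proved at full strength: a one-bus system meets all of their conditions and diverges with zero input.

This paper gives a short proof of a corrected theorem. If the eigenvalue bound is imposed after negating the second block row of the transition matrix, the closed loop is a contraction in one fixed norm, however fast the predictions vary. This stronger hypothesis is sharp and can be enforced bus by bus. Under the original hypothesis, we recover stability for slowly varying predictions, with a constant prefactor and an arbitrarily small loss in rate. Examples show that none of these three qualifications can be dropped.

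## I. Introduction

Solar generation, storage and electric vehicles cause rapid changes in the power injections of distribution systems. Inverters can counter the resulting voltage deviations by adjusting reactive power from local measurements. For incremental controllers, stability can be analyzed through a symmetric matrix that is similar to the transition matrix [2]. The same symmetry gives a contraction in the norm weighted by the inverse reactance matrix, which [3] uses to handle disturbances and changing gains.

To anticipate changes in net load, [1] adds an adaptation law driven by predicted basis functions. The transition matrix then varies in time and is in general no longer similar to a symmetric matrix. The analysis in [1] locates its eigenvalues by solving a quadratic equation case by case, and then bounds products of transition matrices by products of spectral radii. The second step is invalid, even for a constant matrix. Eigenvalues do certify input-to-state stability (ISS) of time-invariant linear systems [4], but time-varying systems need a further assumption, such as slow variation [5]. This raises the question: *which eigenvalue condition guarantees stability for arbitrary predictions, and how simply can this be proved?*

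Our answer is that, after scaling, the closed-loop matrix is a reflection times a symmetric matrix. Its norm is therefore the spectral radius of the symmetric factor, and ISS follows from a geometric series. The ingredients are known. Negating a block row is a standard device for saddle point matrices [6], [7]. The voltage scaling is that of [3], the closest earlier argument, and weighting the coefficients by the inverse adaptation gain is standard in adaptive control [8]. We know of no earlier correction of [1].

The contributions are the following.

1. We prove ISS for arbitrarily varying basis functions under the sign-corrected eigenvalue condition (Theorem 1). We show that the condition is sharp and express it through the gains (Corollary 1). The passage from gains to ISS uses no root formulas and no case analysis.
2. We determine what survives under the hypotheses of [1]. Its gain conditions bound the eigenvalues by $\sqrt{1-\epsilon}$, rather than the stated $1-\epsilon$ (Theorem 2). Its eigenvalue hypothesis gives ISS when the basis functions vary slowly (Theorem 3).
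3. We give exact counterexamples to the original statements.

Section II recalls the model and the claims of [1]. Section III proves the corrected results, Section IV presents the counterexamples, and Section V concludes.

## II. Model and Problem Formulation

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\operatorname{sr}(\cdot)$ denotes the spectral radius. For symmetric matrices, $\preceq$ is the semidefinite order, and $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues. We write $J=\operatorname{diag}(I_n,-I)$, where the size of the second block is given by the context.

### B. Model

Consider $n$ buses with symmetric reactance matrix $X\succ0$ and voltage deviation $\tilde v(t)$. Bus $i$ has a vector of basis functions $\phi_i(t)$, a gain $k_i$, a symmetric adaptation gain $A_i\succ0$ and adaptive coefficients $\tilde a_i(t)$. Let $\Phi(t)$, $K$ and $A$ be the block diagonal matrices formed from the $\phi_i(t)$, $k_i$ and $A_i$. The closed loop of [1] is

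$$
\begin{aligned}
\tilde v(t+1)&=(I-XK)\tilde v(t)+X\Phi(t)^\top\big(a-\tilde a(t)\big)+\delta(t),\\
\tilde a(t+1)&=\alpha\tilde a(t)+A\Phi(t)\tilde v(t),
\end{aligned}\tag{1}
$$

where $0<\alpha<1$, the vector $a$ holds the unknown load coefficients, and $\delta(t)$ collects the prediction errors. Define

$$
D(t)=\Phi(t)^\top A\Phi(t),\qquad
M(t)=\begin{bmatrix}I-XK&-X\\ D(t)&\alpha I\end{bmatrix}.
$$

The matrix $D(t)$ is diagonal, with entries $d_i(t)=\phi_i(t)^\top A_i\phi_i(t)\ge0$.

The equilibrium $(\tilde v^*(t),\tilde a^*(t))$ is the fixed point of (1) with $\Phi$ and $\delta$ frozen at time $t$. The deviation and the perturbation studied in [1] are

$$
x(t)=\begin{bmatrix}\tilde v(t)-\tilde v^*(t)\\ \Phi(t)^\top(\tilde a(t)-\tilde a^*(t))\end{bmatrix},\qquad
\rho(t)=M(t)x(t)-x(t+1),\tag{2}
$$

with $\bar\rho=\sup_t\|\rho(t)\|$.

### C. Stability claims

Fix $\epsilon\in(0,1)$. The main theorem [1, Thm. 1] asserts that if $\operatorname{sr}(M(t))\le1-\epsilon$ for all $t$, then (1) is ISS and

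$$
\|x(t)\|\le(1-\epsilon)^t\|x(0)\|+\frac{1-\epsilon^t}{1-\epsilon}\,\bar\rho.\tag{3}
$$

The geometric series behind the last term actually sums to $(1-(1-\epsilon)^t)/\epsilon$. Our counterexamples do not depend on this slip.

Put $S=I-X^{1/2}KX^{1/2}$ and $G(t)=X^{1/2}D(t)X^{1/2}$. The companion result [1, Thm. 2] asserts that $\operatorname{sr}(M(t))\le1-\epsilon$ follows from

- (a) $\|S\|\le1-\epsilon$;
- (b) $0<\alpha\le1-\epsilon$;
- (c) $\lambda_{\max}(G(t))+\alpha\lambda_{\max}(S)\le1-\epsilon$.

With $\ell=\lambda_{\min}(X^{-1})$ and $L=\lambda_{\max}(X^{-1})$, the decentralized conditions of [1, Cor. 1] are (b) and

$$
\epsilon L\le k_i\le(2-\epsilon)\ell,\qquad d_i(t)\le(1-\epsilon)(1-\alpha)\ell.\tag{4}
$$

## III. Stability of the Adaptive Controller

This section first rescales the closed loop and proves ISS for arbitrary time variation. It then returns to the hypotheses of [1].

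### A. State transition dynamics

In the fixed coordinates $z=(X^{-1/2}\tilde v,\;A^{-1/2}\tilde a)$, system (1) reads

$$
z(t+1)=N(t)z(t)+w(t),\qquad
N(t)=\begin{bmatrix}S&-B(t)^\top\\ B(t)&\alpha I\end{bmatrix},\tag{5}
$$

where $B=A^{1/2}\Phi X^{1/2}$ and $w=(X^{1/2}\Phi^\top a+X^{-1/2}\delta,\;0)$. Note that $B^\top B=G$. Throughout, ISS refers to the state $z$ and the external input $w$.

Let $z^*(t)$ be the equilibrium in these coordinates. It exists and is unique when $\operatorname{sr}(N(t))<1$, which will hold wherever we use it. The tracking error $e=z-z^*$ satisfies

$$
e(t+1)=N(t)e(t)-\big(z^*(t+1)-z^*(t)\big).\tag{6}
$$

**Lemma 1.** *Fix $t$. A number $\lambda\ne\alpha$ is an eigenvalue of $N$ if and only if it is an eigenvalue of $M$, and if and only if*

$$
\big[(\lambda-\alpha)(\lambda I-S)+G\big]y=0\quad\text{for some }y\in\mathbb C^n\setminus\{0\}.\tag{7}
$$

*Likewise, $JN$ and $JM$ have the same eigenvalues other than $-\alpha$.*

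*Proof.* The second block row forces an eigenvector of $N$ to have the form $(y,\;By/(\lambda-\alpha))$, and one of $M$ to have the form $(X^{1/2}y,\;DX^{1/2}y/(\lambda-\alpha))$. In both cases the first block row becomes (7). For $JN$ and $JM$, the same substitution gives (7) with $(\alpha,G)$ replaced by $(-\alpha,-G)$. ∎

### B. Input-to-state stability

The corrected theorem tests $JM(t)$ in place of $M(t)$. The rate $\gamma$ plays the role of $1-\epsilon$.

**Theorem 1.** *Let $\alpha<\gamma<1$, and suppose that for every $t$ the eigenvalues of*

$$
JM(t)=\begin{bmatrix}I-XK&-X\\ -D(t)&-\alpha I\end{bmatrix}
$$

*have modulus at most $\gamma$. Then every solution of (1) satisfies*

$$
\|z(t)\|\le\gamma^t\|z(0)\|+\frac{1-\gamma^t}{1-\gamma}\sup_k\|w(k)\|,\tag{8}
$$

$$
\|e(t)\|\le\gamma^t\|e(0)\|+\frac{1-\gamma^t}{1-\gamma}\sup_k\|z^*(k+1)-z^*(k)\|.\tag{9}
$$

*In particular, the closed loop is ISS.*

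These bounds control all the adaptive coefficients, and their input terms, unlike $\bar\rho$, do not depend on the trajectory. They also control the deviation in (2), because $\|x(t)\|^2\le\max\{\|X\|,\|D(t)\|\}\,\|e(t)\|^2$.

*Proof.* The matrix $J$ is orthogonal, and

$$
JN=\begin{bmatrix}S&-B^\top\\ -B&-\alpha I\end{bmatrix}
$$

is symmetric. Hence, by Lemma 1,

$$
\|N(t)\|=\|JN(t)\|=\operatorname{sr}(JN(t))\le\max\{\alpha,\operatorname{sr}(JM(t))\}\le\gamma.
$$

Take norms in (5) and (6) and iterate. ∎

**Remark 1 (Sharpness).** Suppose that $\kappa:=\operatorname{sr}(JM(0))>\alpha$. By Lemma 1, $JN(0)u=\lambda u$ for a real unit vector $u$ and a real $\lambda$ with $|\lambda|=\kappa$. Take $a=0$, $\delta=0$ and $\Phi(t)=(-1)^t\Phi(0)$. Then $M(t)=M(0)$ for all $t$, while $N(t)=J^tN(0)J^t$. Thus

$$
z(t)=\lambda^tJ^tu
$$

solves (5), and $\|z(t)\|=\kappa^t$. So $\kappa$ is the exact worst-case rate among basis functions that produce this constant matrix $M$. No prefactor or change of norm improves it, and ISS fails for this sequence if $\kappa\ge1$.

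The hypothesis of Theorem 1 has a simple form in terms of the gains.

**Corollary 1 (Gain conditions).** *Let $\alpha<\gamma<1$. Then $\operatorname{sr}(JM(t))\le\gamma$ if and only if*

$$
(1-\gamma)X^{-1}+\frac{D(t)}{\gamma+\alpha}\;\preceq\;K\;\preceq\;(1+\gamma)X^{-1}-\frac{D(t)}{\gamma-\alpha}.\tag{10}
$$

*It suffices that each bus satisfy*

$$
(1-\gamma)L+\frac{d_i(t)}{\gamma+\alpha}\le k_i\le(1+\gamma)\ell-\frac{d_i(t)}{\gamma-\alpha}.\tag{11}
$$

*Proof.* By Lemma 1 and symmetry, the eigenvalue bound is equivalent to the two inequalities $\gamma I\mp JN\succeq0$. Their lower right blocks are $(\gamma\pm\alpha)I\succ0$. Taking Schur complements gives the equivalent conditions

$$
\gamma I\mp S-\frac{G}{\gamma\pm\alpha}\succeq0.
$$

Multiplying on both sides by $X^{-1/2}$ gives (10). Condition (11) implies (10) because $\ell I\preceq X^{-1}\preceq LI$. ∎

**Remark 2 (Tuning).** The design in [1] takes $\alpha=1-\epsilon$. For this choice, (4) guarantees ISS for arbitrary time variation once its upper gain limit is lowered from $(2-\epsilon)\ell$ to $\ell$. Indeed, let $\gamma=1-\epsilon^2/2$. From $d_i\le\epsilon(1-\epsilon)\ell$ we obtain

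$$
(1-\gamma)L+\frac{d_i}{\gamma+\alpha}\le\frac{\epsilon^2L+\epsilon\ell}{2}\le\epsilon L,
\qquad
\frac{d_i}{\gamma-\alpha}\le\frac{1-\epsilon}{1-\epsilon/2}\,\ell\le\Big(1-\frac\epsilon2\Big)\ell\le\gamma\ell.
$$

Therefore $\epsilon L\le k_i\le\ell$ implies (11).

### C. Guarantees under the original conditions

The results of this subsection are not needed for Theorem 1. The first corrects the eigenvalue bound of [1].

**Theorem 2.** *Under (a) and (b),*

$$
\operatorname{sr}(M(t))^2\le\max\big\{(1-\epsilon)^2,\ \lambda_{\max}(G(t)+\alpha S)\big\}.
$$

*Hence (a)–(c) give $\operatorname{sr}(M(t))\le\sqrt{1-\epsilon}$. They give $\operatorname{sr}(M(t))\le1-\epsilon$ if the right side of (c) is replaced by $(1-\epsilon)^2$.*

The proof keeps the reduction to a scalar quadratic used in [1], which is standard for quadratic eigenvalue problems [9]. There is no need to solve that quadratic.

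*Proof.* An eigenvalue $\lambda=\alpha$ is covered by (b). Otherwise take a unit vector $y$ in (7) and multiply by its conjugate transpose $y^{\mathsf H}$. This gives

$$
(\lambda-\alpha)(\lambda-s)+g=0,
$$

where $s=y^{\mathsf H}Sy$ is real, $|s|\le1-\epsilon$, and $g=y^{\mathsf H}Gy\ge0$. A real root lies between $\alpha$ and $s$. For a nonreal root, $|\lambda|^2$ is the product of the two roots, which is $\alpha s+g=y^{\mathsf H}(G+\alpha S)y$. ∎

The second result keeps the hypothesis, state, norm and perturbation of [1, Thm. 1], and adds slow variation. It is an instance of the classical principle in [5], and we include a direct proof.

**Theorem 3.** *Let $1-\epsilon<\gamma<1$. There are $C,\eta>0$, depending only on $X,K,A,\alpha,\epsilon,\gamma$, with the following property. If $\operatorname{sr}(M(t))\le1-\epsilon$ and $\|\Phi(t+1)-\Phi(t)\|\le\eta$ for all $t$, then (1) is ISS and*

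$$
\|x(t)\|\le C\Big(\gamma^t\|x(0)\|+\frac{1-\gamma^t}{1-\gamma}\,\bar\rho\Big).\tag{12}
$$

*Proof.* The eigenvalue bound gives

$$
-2n\le\operatorname{tr}\big(M(t)^2\big)=\operatorname{tr}(S^2)+n\alpha^2-2\sum_iX_{ii}d_i(t).
$$

So the $d_i(t)$, and hence $\Phi(t)$, are bounded in terms of the fixed data. Let $b\ge1$ be a resulting bound on $\|M(t)\|$ and $\|N(t)\|$.

A Schur form of $M(t)$ is a diagonal matrix of norm at most $1-\epsilon$ plus a strictly triangular matrix of norm at most $b+1$. In the expansion of a power, every term with $2n$ or more strictly triangular factors vanishes. Thus, for a large $\tau$ depending only on the fixed data,

$$
\|M(t)^\tau\|\le\sum_{j<2n}\binom{\tau}{j}(1-\epsilon)^{\tau-j}(b+1)^j\le\tfrac12\gamma^\tau.
$$

Replacing one factor at a time gives

$$
\|M(t+\tau-1)\cdots M(t)-M(t)^\tau\|\le\tau^2b^{\tau-1}\sup_k\|M(k+1)-M(k)\|.
$$

Since $M$ is Lipschitz in $\Phi$ on bounded sets, the right side is at most $\gamma^\tau/2$ for small $\eta$. A product of $\tau$ consecutive matrices then has norm at most $\gamma^\tau$. A product of any $j$ consecutive matrices therefore has norm at most $C\gamma^j$, with $C=(b/\gamma)^\tau$. Iterating $x(t+1)=M(t)x(t)-\rho(t)$ yields (12).

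By Lemma 1, $\operatorname{sr}(N(t))\le\max\{\alpha,1-\epsilon\}<1$. After decreasing $\eta$, the same argument shows that products of consecutive $N(t)$ decay uniformly and exponentially. Iterating (5) then gives ISS. ∎

## IV. Case Study

All examples have one bus, $X=1$, $A=I$, $a=0$ and $\delta=0$. The input and the equilibrium are then zero, and

$$
\rho(t)=\big(0,\;(\phi(t)-\phi(t+1))^\top\tilde a(t+1)\big).
$$

### A. Constant basis functions

Take $\alpha=1-\epsilon/2$, $k=3\epsilon/2$ and $\phi=\epsilon/2$. Then $\bar\rho=0$ and $(M-(1-\epsilon)I)^2=0$, so $\operatorname{sr}(M)=1-\epsilon$. Starting from $x(0)=(0,1)$ gives

$$
\tilde v(t)=-t(1-\epsilon)^{t-1}.
$$

For every $\epsilon$, this violates (3) at $t=1$. It also shows that (12) needs both $C>1$ and $\gamma>1-\epsilon$.

Next take $\alpha=1-\epsilon$, $k=\epsilon$ and $\phi=\beta:=\sqrt{\epsilon(1-\epsilon)}$. Conditions (a)–(c) and (4) hold. The eigenvalues of $M$ are $1-\epsilon\pm\mathrm i\beta$, with modulus $\sqrt{1-\epsilon}$. So [1, Thm. 2] is false as stated, and the square root in Theorem 2 is sharp.

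### B. Alternating basis functions

Let $\epsilon<1/2$, and take $\alpha=1-\epsilon$, $k=2-\epsilon$ and $\phi(t)=(-1)^t\beta$. Conditions (a)–(c) and (4) hold. The matrix $M$ is constant, with eigenvalues $\pm\sqrt{(1-\epsilon)(1-2\epsilon)}$, so $\operatorname{sr}(M)<1-\epsilon$. Yet substitution shows that

$$
\tilde v(t)=(-\kappa)^t,\qquad\tilde a(t)=\kappa^t,\qquad\kappa=1-\epsilon+\beta>1,
$$

solves (1). The closed loop diverges with zero input and is not ISS. At the value $\epsilon=0.01$ used in [1], the voltage deviation grows by about 9% per step.

### C. Time-varying basis functions with zero perturbation

In the preceding example $\bar\rho$ is infinite, so (12) holds vacuously. We now show that, without slow variation, no choice of constants makes (12) true.

Take $\epsilon=0.01$, $\alpha=0.99$ and $k=1.49$, so that $S=-0.49$. Let $d(t)$ repeat the values $1.4651,\ 1.4651,\ 0.0251$. In the fixed coordinates $(x_1,\;Sx_1-x_2)$, the matrix $M(t)$ becomes

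$$
\begin{bmatrix}0&1\\-q(t)&1/2\end{bmatrix},
$$

where $q(t)=\alpha S+d(t)$ repeats the values $0.98,\ 0.98,\ -0.46$. Conditions (a)–(c) hold. The spectral radius is either $\sqrt{0.98}$ or $0.25+\sqrt{0.5225}$, and both are below $0.99$.

The product over one period has trace $\tfrac18-\tfrac12(0.98+0.98-0.46)=-0.625$ and determinant $-0.441784$. Its characteristic polynomial is negative at $-1$, so it has an eigenvalue below $-1$. Hence $\xi(t+1)=M(t)\xi(t)$ has an unbounded solution with $\|\xi(0)\|=1$.

We realize this solution in (1) up to any time $T$, using two basis functions. Set $\tilde v(0)=\xi_1(0)$, and for $t\le T$ choose $\phi(t)\in\mathbb R^2$ such that

$$
\|\phi(t)\|^2=d(t),\qquad\phi(t)^\top\tilde a(t)=\xi_2(t).
$$

This is possible whenever $d(t)\|\tilde a(t)\|^2\ge\xi_2(t)^2$. As long as it is possible, induction gives $x(t)=\xi(t)$ and

$$
\|\tilde a(t+1)\|\ge\alpha\|\tilde a(t)\|-\sqrt{d(t)}\,|\xi_1(t)|.
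$$

A sufficiently large $\|\tilde a(0)\|$ therefore makes all the choices possible. After time $T$, hold $\phi$ constant.

The resulting trajectory has $\|x(0)\|=1$ and $\bar\rho=0$, while $\|x(T)\|=\|\xi(T)\|$ can be made arbitrarily large. Thus (a)–(c) and the eigenvalue hypothesis together give no bound on $\|x(t)\|$ that is uniform in time and depends only on $\|x(0)\|$, $\bar\rho$ and the fixed parameters.

## V. Conclusion

The stability theorem of [1] does not hold as stated. Negating one block row in its hypothesis gives a sharp condition under which ISS follows from symmetry and a geometric series, for arbitrarily varying predictions. The original hypothesis suffices when the predictions vary slowly. For the tuning $\alpha=1-\epsilon$, the decentralized design of [1] is ISS under arbitrary time variation once the gains are also capped at $1/\lambda_{\max}(X)$.
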